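\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rev}{\mathcal{R}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sw}{\mathrm{SW}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Bayesian Sequential Auctions with Correlated Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Syrgkanis and Tardos bounded the Bayes-Nash price of anarchy of sequential first price auctions by $3.16$ in matching markets with independent types. With correlated types they proved a bound of $2.58$ for two restricted environments, matroid auctions and single-value matching markets. We remove the independence assumption from the first result and find the exact constants in the second. Suppose that only the winner and the price are announced after each round, and that ties follow a public priority order. Our main result is that for matching markets with $n$ players, $m$ items and arbitrarily correlated types, the worst-case price of anarchy is $\ln k-\ln\ln k\pm O(1)$, where $k=\min(n,m)$. Under the same rules it is exactly $\frac{e}{e-1}\approx1.58$ for matroid cut auctions and exactly $2.188\ldots$ for single-value matching markets. Hiding the losing bids is essential: if they are published, the worst case for matching markets becomes $\Theta(\sqrt n)$. All lower bounds use pure Perfect Bayesian Equilibria in which no bid exceeds the bidder's value for the item.
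\end{abstract}

\section{Introduction}

When items are sold one after another, a bidder who wants only one of them must weigh the current item against those still to come. Syrgkanis and Tardos \cite{ST12} showed that the resulting loss of welfare is limited. With unit-demand bidders whose types are independent, every Bayes-Nash equilibrium of the sequential first price auction is within a factor $2\frac{e}{e-1}\approx3.16$ of the optimum.

Independence is a strong assumption. It fails as soon as a common factor makes some items popular with many bidders at once. It is also central to the proof in \cite{ST12}, where a deviating player samples the types of the others to choose one target item, and bluffs with a resampled type of his own until that item arrives. Under correlation, the item that a player receives in the optimum may be cheap precisely when it is his optimal item, and expensive otherwise. Then no single target is useful. Accordingly, \cite{ST12} treats correlated types only when each player's private information is a single value.

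In this paper we determine what correlation costs in general matching markets. The answer depends on what the auctioneer reveals. If losing bids stay hidden, an unsuccessful attempt to buy an item goes unnoticed, so a player can try every item until one attempt succeeds. He then faces a stopping problem, and the price of anarchy turns out to be logarithmic. If losing bids are published, he can be punished after his first attempt, and the price of anarchy is polynomial.

\subsection{Our Results}

Throughout, types are arbitrarily correlated and ties follow a public priority order. Except where we say otherwise, only the winner and the price of each round are announced. This is the information structure of the results for correlated types in \cite{ST12}.

In Section \ref{sec:matching} we consider matching markets with $n$ players and $m$ items. For $k=\min(n,m)\ge2$ we prove that the price of anarchy is at most
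\[
\ln k-\ln\ln k+5,
\]
and we construct markets where it is at least $\ln k-\ln\ln k-4-o(1)$. The upper bound replaces bluffing by a deviation that raises some equilibrium bids, withdraws others, and stops as soon as the other players could notice. If the positive values of each type are within a factor $\Delta$ of each other, the same deviation gives the bound $\frac{e}{e-1}(2+\ln\Delta)$, whatever the size of the market. When all bids are published, we show that the worst case is $\Theta(\sqrt n)$.

In Section \ref{sec:matroid} we turn to the two environments for which \cite{ST12} proves the bound $1+\frac{e}{e-1}\approx2.58$. For the sequential cut auction on a matroid the exact value is $\frac{e}{e-1}\approx1.58$. For single-value matching markets it is $\frac{2-\alpha}{1-\alpha}\approx2.188$, where $\alpha\in(0,1)$ solves $\alpha-\ln\alpha=2$.

The upper bounds hold for all mixed Bayes-Nash equilibria and allow overbidding. The lower bounds are pure Perfect Bayesian Equilibria with no bid above the bidder's value for the item. They use particular priority orders and weakly dominated bids, and we make no claim about refinements that exclude such bids. We also do not address the best constant for independent types.

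\subsection{Related Work}

Paes Leme, Syrgkanis and Tardos \cite{PST12} introduced the price of anarchy of sequential auctions under full information. For matching markets they proved bounds of $2$ for pure and $4$ for mixed equilibria, and they showed that the cut auction implements the VCG outcome. The closest work to ours is \cite{ST12}, whose analysis of independent types was extended to sequences of smooth mechanisms in \cite{ST13}. Feldman, Lucier and Syrgkanis \cite{FLS13} showed that a mix of additive and unit-demand bidders can cause linear inefficiency. Their examples, like ours, rely on later auctions reacting to a deviation. Thang \cite[Theorem 10 of the arXiv version]{Thang19} states a bound of $2$ for Perfect Bayesian Equilibria in matching markets. We do not use this statement. Theorems \ref{thm:lower} and \ref{thm:single} show that such a bound does not hold with correlated types in the model studied here.

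For a single first price auction, the worst-case efficiency is $1-1/e^2$ with independent values \cite{JL23} and $1-1/e$ with correlated values \cite{ST13,Syr14}. For simultaneous item auctions, correlation causes polynomial inefficiency \cite{BR11,FFGL13}. In particular, \cite{FFGL13} gives a lower bound of $\Omega(n^{1/6})$ for first price auctions with unit-demand bidders. From these two papers we take the idea of hiding a bidder's uncontested item among items that everybody wants. The constant $2.188$ also arises, in a different problem, for the liquid welfare of first price auctions with budgets (see \cite{KST26}).

Several other ingredients have well-known sources. Bidding one's value minus a fixed profit goes back to Bernheim and Whinston \cite{BW86}. Raising all low bids to a common floor is the deviation of Bergemann, Brooks and Morris \cite{BBM17}. The martingale in our logarithmic lower bound is of the kind used in prophet inequalities for dependent variables \cite{HK83}. Our matroid proof uses the deviation of \cite{ST12} unchanged; the new point there is that it also applies to players who win at equilibrium.

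\section{An Illustrative Example and Preliminaries}
\label{sec:prel}

We begin with a version of the single-item example of Syrgkanis \cite{Syr14}, which we use twice in Section \ref{sec:matroid}. Fix $0<\delta\le a<1$. Draw a number from the distribution function $a/(1-b)$, $b\in[0,1-a]$, and round it up to a multiple of $\delta$. The result $t$ takes finitely many values in $[0,1]$. It satisfies $\Pb[t=0]=a$ and $(1-b)\Pb[t\le b]\le a$ for all $b\ge0$, and
\begin{equation}\label{eq:mean}
\lim_{\delta\to0}\E[t]=\int_0^{1-a}\Big(1-\frac{a}{1-b}\Big)db=1-a+a\ln a .
\end{equation}
One item is sold to three players. Player $A$ has value $1$, and players $B$ and $C$ both have value $t$. Ties favor $A$, then $B$.

\begin{lemma}\label{lem:example}
It is an equilibrium for $A$ to bid $0$ and for $B$ and $C$ to bid $t$. The expected welfare is $a+\E[t]$.
\end{lemma}
\begin{proof}
Neither $B$ nor $C$ can win for less than $t$. A bid $b$ earns $A$ the amount $(1-b)\Pb[t\le b]\le a$, with equality at $b=0$. The winner is $A$ if $t=0$ and $B$ otherwise.
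\end{proof}

\subsection{Sequential Games of Incomplete Information}

Each player $i$ has a private type $\theta_i$, which determines his valuation. The profile of types is drawn from an arbitrary commonly known distribution. In round $j$ the participants submit nonnegative bids, and the highest bidder wins and pays his bid $p_j$. Ties follow a public priority order, which may depend on the round. We say that \emph{losing bids are hidden} if the announcement after each round consists of the winner and the price only. Utility is value minus total payment. A player \emph{quits} by bidding zero in all remaining rounds.

A strategy profile is a \emph{Bayes-Nash equilibrium} if every type of every player maximizes his conditional expected utility. We represent mixed strategies by independent private random seeds, and we always compare a deviation with the equilibrium play at the same types and seeds. Prices $p_j$ always refer to the equilibrium play. As long as the announcements agree with that play, the other players keep their equilibrium bids, and the deviating player can compute his own. The next observation shows that he also knows when the agreement ends.

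\begin{lemma}\label{lem:hidden}
Let losing bids be hidden. Suppose that the announcements so far agree with the equilibrium play, and that a player replaces his equilibrium bid $b$ by $b'\ne b$. The announcement changes if and only if the larger of $b$ and $b'$ would win. The player can tell whether it has changed.
\end{lemma}
\begin{proof}
If both bids lose, the best competing bid and its owner are announced in both cases. Otherwise the winner or the price differs. If the player wins with $b'$, he knows it. If he loses with $b'$, he sees the best competing bid and its owner, so he knows whether $b$ would have won.
\end{proof}

Our lower bounds are \emph{Perfect Bayesian Equilibria}: the strategies are optimal after every history, given the beliefs. In each example there are finitely many states of nature and finitely many prescribed bids, and a prescribed bid depends only on the player's type and the public history. To define beliefs, replace each bid independently with probability $\epsilon$ by a draw from one fixed distribution, which has a positive density and an atom at every prescribed bid. Apply Bayes' rule and let $\epsilon\to0$. The limits exist because the likelihoods are polynomials in $\epsilon$. We use only the following property, which holds because the states in it have equal likelihoods.
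\begin{itemize}
\item[(B)] Suppose that some states give player $i$ the same type, and prescribe the same bids to all players after every history in the rounds before $j$. Then, up to the start of round $j$, the beliefs of $i$ on these states are proportional to the prior.
\end{itemize}

\subsection{Efficiency in Auction Games}

We write $\E_i$ and $\Pb_i$ for expectation and probability conditional on $\theta_i$. Given an equilibrium, $u_i$ is the conditional expected utility of player $i$, and $P_i$ is his realized total payment. Let $\rev=\E[\sum_jp_j]$ be the expected revenue and $\sw=\sum_i\E[u_i]+\rev$ the expected welfare. A player can always quit at the start, so $u_i\ge0$ and $\rev\le\sw$. The expected optimal welfare $\opt$ is assumed positive and finite. The \emph{price of anarchy} is the supremum of $\opt/\sw$ over Bayes-Nash equilibria.

\section{Sequential Auctions for Matching Markets}
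\label{sec:matching}

There are $n$ players and $m$ items, and item $j$ is sold in round $j$. Player $i$ has value $v_{ij}\ge0$ for item $j$ and value $\max_{j\in S}v_{ij}$ for a set $S$. He may bid in every round and may win several items. Let $A_i$ be the set he wins at equilibrium, and let $k=\min(n,m)$.

\subsection{Bayes-Nash Price of Anarchy}

Consider the best profit that player $i$ could make with hindsight at the equilibrium prices,
\[
Z_i=\max_j\,(v_{ij}-p_j)^+ .
\]
The player cannot know which item attains it. He can, however, fix a target $r$ and offer at least $v_{ij}-r$ for each item $j$ until an offer succeeds. To stay unnoticed until then, he must keep making his equilibrium purchases. Our deviation also abandons the search whenever such a purchase would cost more than $r$. This second feature yields the term $-\ln\ln k$.

\begin{lemma}\label{lem:tail}
Let losing bids be hidden. At a Bayes-Nash equilibrium, for every player $i$, every type $\theta_i$ and every $r>0$,
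\[
r\,\Pb_i[Z_i>r]\ \le\ u_i+\E_i\Big[\sum_{j\in A_i}\min(p_j,r)\Big].
\]
\end{lemma}
\begin{proof}
Let $b_j$ be the equilibrium bid of $i$ in round $j$. He deviates to
\[
b_j'=\begin{cases}
v_{ij}-r&\text{if } b_j<v_{ij}-r\quad\text{(he raises)},\\
0&\text{if } b_j\ge v_{ij}-r\text{ and }b_j>r\quad\text{(he withdraws)},\\
b_j&\text{otherwise.}
\end{cases}
\]
Let $T$ be the first round whose announcement changes, with $T=\infty$ if there is none. After round $T$ he quits. By Lemma \ref{lem:hidden} this is a valid strategy.

Put $Q=\sum_{j\in A_i}\min(p_j,r)$, and let $Q^-\le Q$ be the part of this sum with $j<T$. If he wins a round $j<T$, then $b_j'=b_j=p_j$. He neither raised nor withdrew in that round, so $p_j\le r$. His payments before $T$ therefore equal $Q^-$. We claim that his realized utility is at least $r\one\{Z_i>r\}-Q$.

Suppose that $T=\infty$. If some $j$ had $p_j<v_{ij}-r$, then, since $b_j\le p_j$, he would raise and win at a new price. Hence $Z_i\le r$, and his utility is at least $-Q$.

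Suppose that he raises in round $T$. By Lemma \ref{lem:hidden} he wins item $T$ at price $v_{iT}-r$. His utility is at least $r-Q^-\ge r-Q$.

Suppose that he withdraws in round $T$. By Lemma \ref{lem:hidden} he wins item $T$ at equilibrium, at price $b_T>r$. Thus $Q\ge Q^-+r$, and his utility is at least $-Q^-\ge r-Q$.

This proves the claim. The lemma follows because the deviation earns at most $u_i$ in expectation.
\end{proof}

\begin{theorem}\label{thm:matching}
Let losing bids be hidden and let $k\ge2$. For unit-demand players with arbitrarily correlated types, the price of anarchy of the sequential first price auction is at most $\ln k-\ln\ln k+5$.
\end{theorem}
\begin{proof}
For each type profile fix an optimal matching that uses only pairs of positive value. Let $y_i$ indicate that $i$ is matched, so that $\sum_iy_i\le k$. Put $H_i=\max_jv_{ij}$ and $z=\E[\sum_iy_iZ_i]$. Since $Z_i\le H_i$, and $H_i$ is at most the optimal welfare, $z$ is finite. Each matched pair satisfies $v_{ij}\le Z_i+p_j$, so
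\begin{equation}\label{eq:opt}
\opt\le z+\rev\le z+\sw .
\end{equation}

We treat the highest price separately. Let $M=\max_jp_j$, and let $I$ be the winner of the first item sold at price $M$. Define
\[
q_i=\E_i[y_i],\qquad c_i=u_i+\E_i\big[P_i-M\one\{I=i\}\big]\ge0 .
\]
Then $\sum_i\E[c_i]=\sw-\E[M]$. In Lemma \ref{lem:tail}, bound $\min(p_j,r)$ by $p_j$ for every item except the one that defines $I$. Together with $\Pb_i[y_iZ_i>r]\le q_i$, this gives
\begin{equation}\label{eq:tail}
\Pb_i[y_iZ_i>r]\le\min\Big(q_i,\frac{c_i}{r}\Big)+\E_i\Big[\one\{I=i\}\min\Big(1,\frac Mr\Big)\Big].
\end{equation}
For $q,c,H\ge0$ and $\lambda\ge1$, splitting the integral at $H/\lambda$ shows that
\begin{equation}\label{eq:split}
\int_0^H\min\Big(q,\frac cr\Big)dr\le\frac{qH}{\lambda}+c\ln\lambda .
\end{equation}
Integrate \eqref{eq:tail} over $r\in(0,H_i)$, noting that $H_i$ is determined by $\theta_i$. Apply \eqref{eq:split} with a parameter $\lambda\ge1$ to the first term and with a parameter $\mu\ge1$ to the second. Taking expectations and summing over the players,
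\[
z\le\frac{\E[\sum_iy_iH_i]}{\lambda}+(\sw-\E[M])\ln\lambda+\frac{\E[H_I]}{\mu}+\E[M]\ln\mu .
\]
We have $H_i\le Z_i+M$ for all $i$, and $\E[H_I]\le\opt\le z+\sw$. Writing $x=\E[M]\le\sw$, we get
\begin{equation}\label{eq:master}
z\le\frac{z+kx}{\lambda}+(\sw-x)\ln\lambda+\frac{z+\sw}{\mu}+x\ln\mu .
\end{equation}

If $\sw=0$, then $\lambda=\mu=4$ gives $z=0$, and so $\opt=0$, which is excluded. We may therefore scale values and bids so that $\sw=1$. Let $s=1+z$, so that $\opt\le s$. Choosing $\lambda=s+kx$ and $\mu=s$ in \eqref{eq:master} yields
\begin{equation}\label{eq:s}
s\le3+\ln s+(1-x)g,\qquad\text{where } g=\ln\Big(1+\frac{kx}{s}\Big).
\end{equation}

Assume for contradiction that $s>\ln k-\ln\ln k+5$. Every $w>0$ satisfies $w-\ln w\ge\max(1,w/2)$, so $s>6$ and $s>\frac12\ln k$. For $s\ge6$ we have $3+\ln s\le4s/5$, so \eqref{eq:s} gives $g\ge s/5>1$. In particular $kx/s>1$, and hence $g\le\ln(2kx/s)$. Using both bounds on $g$ in \eqref{eq:s},
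\[
s\le3+\ln(2kx)-\frac{xs}{5}
=3+\ln\frac{10k}{s}+\Big(\ln\frac{xs}5-\frac{xs}5\Big)
\le2+\ln\frac{10k}{s}.
\]
Since $s>\frac12\ln k$, the right side is below $2+\ln20+\ln k-\ln\ln k$. As $\ln20<3$, this is a contradiction.
\end{proof}

The dependence on $k$ disappears if no single type has widely different positive values. Different players, and different types of one player, may still have very different values.

\begin{corollary}\label{cor:spread}
Let losing bids be hidden, and suppose that every type satisfies $v_{ij}\le\Delta v_{ij'}$ whenever $v_{ij'}>0$. With arbitrarily correlated types, the price of anarchy is at most $\frac{e}{e-1}(2+\ln\Delta)$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:tail} gives $\Pb_i[y_iZ_i>r]\le\min\big(q_i,(u_i+\E_i[P_i])/r\big)$, and now $\E[\sum_iy_iH_i]\le\Delta\cdot\opt$. By \eqref{eq:split} with $\lambda=e\Delta$, we get $z\le\opt/e+(1+\ln\Delta)\sw$. Combine this with \eqref{eq:opt}.
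\end{proof}

\subsection{Inefficiency of the Correlated Case}
\label{sec:lower}

We next show that Theorem \ref{thm:matching} is tight up to an additive constant. The construction uses a general scheme, which we describe first.

There are $N$ \emph{buyers}. A random state, drawn from a finite set, makes some items \emph{hot} and the rest \emph{cold}. At least one item is hot, and each cold item is valued by at most one buyer. A buyer is never prescribed a bid above his value for the item. We add two kinds of players.
\begin{itemize}
\item Each hot item has two \emph{blockers}. They value only this item, equally, and at least as much as any buyer does. They always bid their value on it and zero elsewhere.
\item One \emph{guard} values all items equally, including an extra last item that nobody else values. His value is a one-to-one function of the state, so he knows the state. On a cold item valued by a buyer, he submits the bid prescribed to that buyer. Elsewhere he bids zero.
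\end{itemize}
Ties favor blockers, then buyers, then the guard, except that the guard comes first on the extra item.

These added players act optimally after every history, whatever their beliefs. A blocker gains zero, and his twin prevents him from gaining more. The guard loses every remaining round but the last and then wins for free, which is his best possible outcome. So only the buyers need to be checked. Each buyer faces the following situation.
\begin{itemize}
\item[(C)] He cannot win a hot item for less than his value for it, and his prescribed bid loses it. On his own cold item, with prescribed bid $\beta$, he wins exactly when his bid is positive and at least $\beta$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let losing bids be hidden. For all large $k$ there is a matching market with $k$ players, at least $k$ items and correlated types that has a pure Perfect Bayesian Equilibrium with
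\[
\opt/\sw\ge\ln k-\ln\ln k-4-o(1).
\]
In this equilibrium no bid exceeds the bidder's value for the item.
\end{theorem}
\begin{proof}
\emph{The market.} There are $L\ge3$ levels of $N+1$ items each, sold level by level. Put
\[
r_\ell=\frac{L^2}{(L+1-\ell)^2},\qquad\text{so that } 1=r_1<\dots<r_L=L^2 .
\]
Let $V_\ell=r_\ell$ for $\ell<L$ and $V_L=r_L+1$. In each level the items receive the hidden labels $0,1,\dots,N$ in uniformly random order. The item labeled $0$ is hot, and its blockers have value $V_\ell$. Each buyer $i$ has a hidden depth $D_i\in\{1,\dots,L\}$ with $\Pb[D_i\ge\ell]=1/r_\ell$. All labelings and depths are independent.

Buyer $i$ values exactly one item of level $\ell$, at $V_\ell$. It is the cold item labeled $i$ if $\ell\le D_i$, and the hot item otherwise. His type is just this valuation. Given the depths, his $L$ items are independent and uniform in their levels, so his type says nothing about $D_i$. The guard's value lies in $[L^2,L^2+1]$.

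\emph{The strategies.} Let $h_i$ be the value to buyer $i$ of the items he has won so far. If $h_i=0$, he bids $0$ on his items of levels below $L$, and $1$ on his item of level $L$. If $h_i>0$, he bids his marginal value $V_\ell-h_i$ on his item of level $\ell$. He bids zero on all other items. These bids are at most $L^2$, so the guard does not overbid either.

\emph{Optimality.} If $h_i>0$, then by (C) each further item costs at least its marginal value, and the prescribed strategy gains exactly zero. It is therefore optimal. It is also optimal once his item of level $L$ has been sold.

Consider any other history, so that $h_i=0$. Let $\omega_\ell$ list the positions of the hot items and of all buyers' items in levels $1,\dots,\ell$. We help the buyer by telling him $\omega_\ell$ during level $\ell$, and show that he still has no profitable deviation. The prescribed bids in the first $\ell$ levels depend on the state only through $\omega_\ell$. By (B), his beliefs until the end of level $\ell$ are then the prior conditioned on $\theta_i$ and $\omega_\ell$. Under these beliefs he knows whether $D_i\ge\ell$, and if so, then $D_i\ge\ell+1$ has probability $r_\ell/r_{\ell+1}$. Hence
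\[
Y_\ell=r_\ell\one\{D_i\ge\ell\}
\]
is a martingale with respect to his information, from the current level on.

Take any continuation strategy. Let $\tau$ be the level at which he first wins an item that he values, with $\tau=L$ if he never does. By (C), this purchase gains at most $Y_\tau$; at level $L$ this uses that his cold item costs at least $1$. Other purchases gain nothing. By optional stopping, his expected gain is at most the expectation of $Y_L$. The prescribed strategy gains exactly $Y_L$, so it is optimal.

\emph{Welfare.} At equilibrium a buyer obtains value $L^2+1$ with probability $L^{-2}$, and zero otherwise. The blockers obtain $\sum_\ell V_\ell\le\frac{\pi^2}{6}L^2+1$ in total, and the guard at most $L^2+1$. Thus
\[
\sw\le N(1+L^{-2})+3L^2 .
\]
On the other hand, every buyer $i$ can be given his cold item of level $D_i$. With $r_0=0$,
\[
\frac{\opt}{N}\ge\E[r_{D_i}]=\sum_{\ell=1}^L\frac{r_\ell-r_{\ell-1}}{r_\ell}
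=\sum_{s=1}^L\Big(\frac2s-\frac1{s^2}\Big)\ge2\ln L-1 .
\]
Choose $L=\lfloor\sqrt{k/\ln k}\rfloor$ and $N=k-2L-1$, which gives $k$ players. Then
\[
\frac{\opt}{\sw}\ge\frac{\ln k-\ln\ln k-1-o(1)}{1+(3+o(1))/\ln k}=\ln k-\ln\ln k-4-o(1).\qedhere
\]
\end{proof}

This market has $\Delta=L^2+1$. Fixing $L$ and letting $N\to\infty$ gives a ratio of at least $\ln\Delta-O(1)$, so the logarithm in Corollary \ref{cor:spread} is also necessary.

\subsection{Public Losing Bids}

The bound of \cite{ST12} for independent types holds whatever is revealed about past bids. With correlated types, revealing the losing bids changes the answer exponentially.

\begin{theorem}\label{thm:public}
For $n$ unit-demand players with arbitrarily correlated types, the price of anarchy is at most $6+\sqrt{8n}$, whatever is revealed about past bids. If all bids are published after each round, there are markets with a pure Perfect Bayesian Equilibrium in which $\opt/\sw\ge(\frac14-o(1))\sqrt n$ and no bid exceeds the bidder's value for the item.
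\end{theorem}
\begin{proof}
We prove the upper bound here and the lower bound in Appendix A. Put $W_i=u_i+\E_i[P_i]$ and $R_i=\E_i[\sum_jp_j]$. Player $i$ can follow the equilibrium until item $j$, bid $v_{ij}/2$ on it, and quit. This earns at least $\frac{v_{ij}}2\one\{p_j<v_{ij}/2\}-P_i$, so
\begin{equation}\label{eq:oneshot}
v_{ij}\,\Pb_i[p_j<v_{ij}/2]\le2W_i .
\end{equation}
Let $q_{ij}$ be the probability, given $\theta_i$, that the optimum matches $i$ to $j$ and that $p_j<v_{ij}/2$. Then $\sum_jq_{ij}\le1$, $v_{ij}q_{ij}\le2W_i$, and
\[
\opt\le2\rev+\sum_i\E\Big[\sum_jv_{ij}q_{ij}\Big].
\]
Let $J=\{j:v_{ij}>4W_i\}$. Items outside $J$ contribute at most $4W_i$ to the inner sum. For $j\in J$, \eqref{eq:oneshot} gives $\E_i[p_j]\ge v_{ij}/4$, and so $\sum_{j\in J}v_{ij}\le4R_i$. By Cauchy--Schwarz,
\[
\sum_{j\in J}v_{ij}q_{ij}\le\sqrt{2W_i}\sum_{j\in J}\sqrt{v_{ij}q_{ij}}\le\sqrt{8W_iR_i}.
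\]
Finally, $\sum_i\E[W_i]=\sw$ and $\sum_i\E[R_i]=n\rev$. A second use of Cauchy--Schwarz gives
\[
\opt\le2\rev+4\sw+\sqrt{8n\,\sw\,\rev}\le(6+\sqrt{8n})\,\sw .\qedhere
\]
\end{proof}

\section{Matroid Auctions}
\label{sec:matroid}

Now the players are the elements of a matroid, and player $i$ has value $v_i\ge0$ for being served. A \emph{cut} is a minimal set that meets every base. In each round the auctioneer chooses, as a function of the past announcements, a cut that contains no earlier winner. He runs a first price auction among its members. The process ends when the winners form a base.

\subsection{Bayes-Nash Price of Anarchy}

We need one combinatorial fact, which also appears as Lemma 4.1 in \cite{ST12}.

\begin{lemma}[\cite{PST12}]\label{lem:matching}
For every run of the cut auction and every base, there is a bijection from the base to the rounds that maps each player to a round in which he took part.
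\end{lemma}

The analysis in \cite{ST12} applies a deviation only to players who lose at equilibrium, because a winner's deviation can be noticed. This costs an additive $1$ in the bound. However, a winner takes part in no later round. The round assigned to him by Lemma \ref{lem:matching} therefore comes no later than his win, which is too early for the others to react.

\begin{theorem}\label{thm:matroid}
Let losing bids be hidden. With arbitrarily correlated values, the worst-case price of anarchy of the sequential first price cut auction is exactly $\frac{e}{e-1}$.
\end{theorem}
\begin{proof}
Let $\pi_i$ be the lowest price among the rounds in which $i$ takes part at equilibrium, with $\pi_i=\infty$ if there are none. Fix $t\in[0,v_i]$, and let $i$ bid $t$ whenever he takes part. His utility is nonnegative, and we claim that it equals $v_i-t$ if $\pi_i<t$.

Let $j$ be a round that attains $\pi_i$. Since $i$ takes part in round $j$, he wins no earlier round at equilibrium. By Lemma \ref{lem:hidden}, either his new bid wins an earlier round, or all announcements before round $j$ are unchanged. In the second case the competing bids in round $j$ are at most $\pi_i<t$, and he wins there. This proves the claim.

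For $v_i>0$ draw $t$, as in \cite{ST12}, with density $1/(v_i-t)$ on $[0,(1-\frac1e)v_i]$. We obtain
\[
u_i\ge\E_i\Big[\big((1-\tfrac1e)v_i-\pi_i\big)^+\Big],
\]
which is trivial for $v_i=0$. By Lemma \ref{lem:matching}, the sum of $\pi_i$ over the optimal base is at most $\sum_jp_j$. Hence $\sum_i\E[u_i]\ge(1-\frac1e)\opt-\rev$, that is, $\sw\ge(1-\frac1e)\opt$.

The known example of Lemma \ref{lem:example} is a cut auction on a matroid of rank one, with $\opt=1$. By \eqref{eq:mean}, for $a=1/e$ its welfare tends to $1-\frac1e$ as $\delta\to0$.
\end{proof}

\subsection{Single Value Matching Markets}

In a single-value matching market the items are sold one by one. Player $i$ takes part only in the auctions for a commonly known set $S_i$, and has a private value $v_i$ for winning at least one of them. The previous argument does not apply, because a player may win before his optimal item is offered. The worst case is indeed larger. Let $\alpha\approx0.1586$ be the root of $\alpha-\ln\alpha=2$ in $(0,1)$.

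\begin{theorem}\label{thm:single}
Let losing bids be hidden. With arbitrarily correlated values, the worst-case price of anarchy of the sequential first price auction in single-value matching markets is exactly $\frac{2-\alpha}{1-\alpha}\approx2.188$. It is approached by pure Perfect Bayesian Equilibria in which no player bids above his value.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\pi_i=\min_{j\in S_i}p_j$, and let $F_i$ be the event that $i$ wins nothing at equilibrium. Fix a type with value $v=v_i>0$ and a number $t\in[0,v)$. The player replaces each equilibrium bid $b$ by $\min(v,\max(b,t))$. He quits once he has won or an announcement has changed. Let $U$ and $U'$ be his realized utilities at equilibrium and under this deviation. Clearly $U'\ge0$. We claim that
\begin{equation}\label{eq:floor}
U'\ge\Big(1-\frac tv\Big)U+(v-t)\,\one\{F_i,\ \pi_i<t\}.
\end{equation}

In a round before his first equilibrium win, the new bid either wins at price $t$ or changes nothing. On $F_i$ we have $U=0$, and he wins at price $t$ if $\pi_i<t$, so \eqref{eq:floor} holds. Outside $F_i$, let $p$ be the price of his first equilibrium win, so that $U\le v-p$. If $p>v$, then $U<0\le U'$. If $p\le v$, he wins either earlier at price $t$, or in that round at price $\max(p,t)$. Then
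\[
U'\ge\min(v-p,\,v-t)\ge\frac{(v-t)(v-p)}{v}\ge\Big(1-\frac tv\Big)U .
\]
This proves \eqref{eq:floor}. Since $\E_i[U']\le\E_i[U]=u_i$, it follows that
\[
\Pb_i[F_i,\ \pi_i<t]\le\frac{t\,u_i}{v(v-t)} .
\]
Put $\gamma=1/(1-\alpha)$. Integrating over $t$,
\[
\E_i\big[\one\{F_i\}(v-\gamma\pi_i)^+\big]
=\gamma\int_0^{(1-\alpha)v}\Pb_i[F_i,\ \pi_i<t]\,dt
\le\gamma u_i\,(\alpha-1-\ln\alpha)=\gamma u_i .
\]
The resulting bound is trivial for $v=0$. If the optimum matches $i$ to $j\in S_i$, then $\pi_i\le p_j$, and so
\[
v_i\le v_i\big(1-\one\{F_i\}\big)+\gamma p_j+\one\{F_i\}(v_i-\gamma\pi_i)^+ .
\]
Summing over the matched pairs and taking expectations,
\[
\opt\le\sw+\gamma\rev+\gamma\sum_i\E[u_i]=(1+\gamma)\sw=\frac{2-\alpha}{1-\alpha}\,\sw .
\]

\emph{Lower bound.} Take $G$ independent copies of the example of Section \ref{sec:prel} with $a=\alpha$, and run them one after another. Each copy gets a second item, sold right after the first. Its only participants are the copy's player $B$ and a guard, who is shared by all copies and has the lowest priority. At the very end there is an item for which the guard is the only participant. The guard's value lies in $[1,2]$ and is a one-to-one function of the values $t$ of all copies.

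On the first item of a copy, the players bid as in Lemma \ref{lem:example}. On the second item, $B$ and the guard both bid $0$ if $B$ won the first item, and both bid $t$ otherwise. On the final item the guard bids $0$.

After any history, the guard loses the remaining second items and gets the final item for free, which is optimal. Players $B$ and $C$ gain zero, and neither can obtain his first item for less than $t$. Earlier play does not depend on the value $t$ of the current copy. By (B), player $A$ therefore holds the prior belief about $t$, and his bid is optimal by Lemma \ref{lem:example}. So this is a Perfect Bayesian Equilibrium.

Its welfare is at most $G(\alpha+\E[t])+2$. Giving each first item to $A$ and each second item to $B$ yields $G(1+\E[t])$. By \eqref{eq:mean} and $\ln\alpha=\alpha-2$, we have $\E[t]\to1-3\alpha+\alpha^2$ as $\delta\to0$. As $G\to\infty$ and $\delta\to0$, the ratio of these two quantities tends to
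\[
\frac{2-3\alpha+\alpha^2}{1-2\alpha+\alpha^2}=\frac{2-\alpha}{1-\alpha}.\qedhere
\]
\end{proof}

\section*{Appendix A: Proof of the Lower Bound in Theorem \ref{thm:public}}

We use the scheme of Section \ref{sec:lower}, with all bids published after each round.

\emph{The market.} Let $d\ge2$. Apart from the guard's extra item there are $N+d-1$ items, which receive distinct hidden labels in uniformly random order. Of the labels, $d-1$ are hot, each with its own pair of blockers of value $2$. The other $N$ labels assign one cold item to each buyer. A buyer values $d$ items, namely all hot items and his own cold item. In the order of sale, he values the first $d-1$ of them at $1$ and the last at $2$. His type is just this valuation. The guard's value lies in $[2,3]$.

\emph{The strategies.} Call a buyer \emph{marked} once he has submitted a positive bid. This is public information. An unmarked buyer bids $1$ on the last of his $d$ items and $0$ on every other item. A marked buyer bids his marginal value on each item.

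\emph{Optimality.} By (C), a marked buyer can gain nothing more, and his prescribed strategy gains zero. Consider an unmarked buyer. He holds no item, since ties at zero go to a blocker. Let $c$ be the position of the cold item among his $d$ items. Until his last item is sold, the prescribed strategy gains $\one\{c=d\}$; afterwards there is nothing to gain. If his first positive bid is on his $s$-th item, he gains at most $\one\{c=s\}$ in total. If it is on an item that he does not value, he gains at most zero. It therefore suffices to show that for $s<d$, when his $s$-th item is offered, he considers $c=s$ and $c=d$ equally likely.

Exchanging the labels of his $s$-th and $d$-th items is a bijection between the states with $c=s$ and those with $c=d$. It preserves his type and the prior. In both states some hot item is sold no earlier than his $s$-th item, so no earlier item is the last item of any buyer. The exchange thus preserves the values of all buyers and blockers for the earlier items. Hence it preserves all bids prescribed in the earlier rounds, including those of the guard. By (B), the two events are equally likely.

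\emph{Welfare.} At equilibrium a buyer obtains value $2$ if $c=d$, which has probability $1/d$, and nothing otherwise. Hence $\sw\le2N/d+2(d-1)+3$, while $\opt\ge N$. Taking $d=\lfloor\sqrt n\rfloor$ and $N=n-2d+1$ gives $n$ players and $\opt/\sw\ge(\frac14-o(1))\sqrt n$. \qed

\end{document}
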